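# ON THE SPLITTING OF A NONLINEAR EQUATION INTO A SMOOTH PART AND A NON-DIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for Newton's method with a non-differentiable term presuppose a splitting $H=F+G$ in which $F'$ is Lipschitz and $G$ has a small Lipschitz constant $l_1$. We determine how good a splitting can be guaranteed. Let $H$ be defined on the whole of a $d$-dimensional normed space, with a derivative that is $k$-Lipschitz up to jumps of size $\delta$. If $F'$ must be $2k$-Lipschitz, then the least $l_1$, in the worst case over $H$ and its target space, has order $\delta\sqrt d$ for every norm. In contrast, the center-Lipschitz constant $k$ is attainable with $l_1=9\delta$ in every finite dimension. For normalized equations, we also study the Kantorovich constant delivered by the classical criterion, with the best splitting and the worst norm. As $\delta\to0$, it tends to $1/2$ if $\delta\sqrt d\to0$, and to $1/4$ if $\delta\sqrt d\to\infty$.

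*2020 Mathematics Subject Classification.* 65J15, 47J25, 41A65, 46B07.

*Key words and phrases.* Banach space, Newton's method, non-differentiable term, center-Lipschitz condition, smoothing.

## 1. Introduction

The subject of this study is the equation

$$H(x)=F(x)+G(x)=0, \tag{1.1}$$

where $H$ acts between real Banach spaces $\mathcal X$ and $\mathcal Y$, $F$ is Fréchet-differentiable, and $G$ need not be. Since Zinčenko [14], it has commonly been solved by the method

$$x_{n+1}=x_n-F'(x_n)^{-1}H(x_n)\quad(n\ge0). \tag{1.2}$$

We call $H=F+G$ a *splitting with constants* $l_0,l,l_1$ on an open convex set $\mathcal D\ni x_0$ if these numbers are finite and, for $x,y\in\mathcal D$,

$$\begin{aligned}\|F'(x)-F'(x_0)\|&\le l_0\|x-x_0\|,\\ \|F'(x)-F'(y)\|&\le l\,\|x-y\|,\\ \|G(x)-G(y)\|&\le l_1\|x-y\|.\end{aligned}\tag{1.3}$$

The classical analysis uses $l$ and $l_1$ [4], [13]. Argyros [1] uses all three constants, in affine invariant form, and exploits the fact that $l/l_0$ can be large.

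In these works the splitting is given. The equation, however, determines only $H$. We therefore ask: *which constants can be achieved by choosing the splitting well?*

There is an obvious necessary condition. Write $H\in\mathcal H(k,\delta)$ if $H:\mathcal X\to\mathcal Y$ is Lipschitz on bounded sets and

$$\|H(x+v)-H(x)-H(y+v)+H(y)\|\le(k\|x-y\|+\delta)\|v\|\quad(x,y,v\in\mathcal X). \tag{1.4}$$

For differentiable $H$ this means $\|H'(x)-H'(y)\|\le k\|x-y\|+\delta$. Continuity conditions that do not vanish at zero are familiar from the secant method [6]. A splitting on $\mathcal X$ forces $H\in\mathcal H(l,2l_1)$.

To measure how far the converse holds, let $\Lambda_{\mathcal X}(L)$ be the infimum of the numbers $\Lambda$ with the following property: for all $\mathcal Y$ and all $k,\delta>0$, every $H\in\mathcal H(k,\delta)$ has a splitting on $\mathcal X$ with $l=Lk$ and $l_1=\Lambda\delta$.

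In finite dimensions, decompositions with dimension-dependent constants belong to the theory of $K$-functionals [8]. The routine estimate for averaging over a ball gives $\Lambda_{\mathcal X}(2)=O(d)$, where $d=\dim\mathcal X$. For the Euclidean norm, Gaussian smoothing as in [10] gives $O(\sqrt d)$. Real-valued functions on Hilbert space can be regularized without any dependence on dimension [9], whereas other spaces, and vector-valued maps, present qualitative obstructions [3], [11], [12]. We know of no earlier determination of the order of $\Lambda_{\mathcal X}$, or of its effect on the criteria for (1.2).

In Section 2 we show that $\Lambda_{\mathcal X}(2)$ has order $\sqrt d$ for **every** $d$-dimensional normed space. We find the order of $\Lambda_{\mathcal X}(L)$ for all $L\ge2$ when $\mathcal X=\ell_p^d$, $1\le p\le2$. We also show that the pair $l_0,l_1$ suffers no loss with the dimension, which gives a structural reason for the use of $l_0$ in [1]. In Section 3 we optimize the classical convergence criterion over all splittings.

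Below, $U(x,R)$ is an open ball, $\operatorname{Lip}$ is the least Lipschitz constant, and $\mathbb E$ is expectation.

## 2. Splitting analysis of equation (1.1)

In this section $\dim\mathcal X=d<\infty$ and $\mathcal D=\mathcal X$. Replacing $H$ by $k\delta^{-2}H(\delta x/k)$ divides $l_0,l$ by $k$ and $l_1$ by $\delta$. We may thus take $k=\delta=1$ when convenient.

We begin with four lemmas. The first is a form of Landau's inequality.

**Lemma 2.1.** *Let $H\in\mathcal H(k,\delta)$ with $k>0$. For all $x,v$ and all integers $n\ge1$,*

$$\|H(x+nv)-H(x)-n(H(x+v)-H(x))\|\le\tfrac k2\|nv\|^2+\delta\|nv\|. \tag{2.1}$$

*If $\|H\|\le E$ on $\mathcal X$, then $\operatorname{Lip}H\le\delta+2\sqrt{kE}$.*

*Proof.* Summing (1.4) over $y=x+iv$, $0\le i<n$, gives (2.1). If $\|H\|\le E$, where we may assume $E>0$, it follows that

$$\frac{\|H(x+v)-H(x)\|}{\|v\|}\le\frac{2E}{s}+\frac{ks}2+\delta,\qquad s=n\|v\|.$$

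Let $\|v\|\to0$, choosing $n$ so that $s\to2\sqrt{E/k}$. The bound is uniform in $x$, so subdividing segments gives the result. □

We use two published theorems.

* **John [7].** There is an inner product on $\mathcal X$, with norm $|\cdot|\le\|\cdot\|$, and there are finitely many $c_i>0$ and $u_i\in\mathcal X$ with $|u_i|=\|u_i\|=1$ and $\sum c_i\,u_i\otimes u_i=I$. In particular, $\sum c_i=d$.
* **Batson, Spielman and Srivastava [2].** If a finite family in a $d$-dimensional Euclidean space satisfies $\sum v_i\otimes v_i=I$, then there are $s_i\ge0$, at most $4d$ of them nonzero, with $I\preceq\sum s_i\,v_i\otimes v_i\preceq9I$.

Part (b) of the next lemma is the Dvoretzky–Rogers lemma [5] in dual form.

**Lemma 2.2.** (a) *There are $b_1,\dots,b_N\in\mathcal X$ with $\sum\|b_i\|^2\le9d$ and $\sum\|b_i\|\le6d$ such that*

$$\text{every }h\in\mathcal X\text{ can be written as }h=\sum\alpha_ib_i\text{ with }\sum\alpha_i^2\le\|h\|^2. \tag{2.2}$$

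(b) *For $m=\lceil d/2\rceil$ there are $f_1,\dots,f_m\in\mathcal X^*$ with $\|f_j\|\ge\frac12$ and $\sum f_j(x)^2\le\|x\|^2$.*

*Proof.* (a) Apply the second theorem to $v_i=\sqrt{c_i}\,u_i$, and let the $b_i$ be the nonzero vectors $\sqrt{s_i}\,v_i$. Put $A=\sum b_i\otimes b_i$. Since $\|b_i\|=|b_i|$, we have $\sum\|b_i\|^2=\operatorname{tr}A\le9d$. As $N\le4d$, we also get $\sum\|b_i\|\le6d$. The coefficients $\alpha_i=\langle A^{-1}h,b_i\rangle$ represent $h$, and $\sum\alpha_i^2=\langle A^{-1}h,h\rangle\le\|h\|^2$.

(b) Identify vectors with functionals through the inner product. Given orthonormal $f_1,\dots,f_{j-1}$ with $j\le m$, let $Q$ project onto their orthogonal complement. Then $\sum c_i|Qu_i|^2=d-j+1\ge d/2$, so $|Qu_i|^2\ge\frac12$ for some $i$. Put $f_j=Qu_i/|Qu_i|$. Then $\|f_j\|\ge f_j(u_i)\ge\frac12$. Bessel's inequality gives the remaining assertion. □

**Lemma 2.3.** *Let $H\in\mathcal H(k,\delta)$ with $k\ge0$, let $a>0$, and let the $b_i$ satisfy (2.2). With independent standard normal variables $g_i$, set*

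$$\xi=a\sum g_ib_i,\qquad F(x)=\mathbb E\,H(x+\xi).$$

*Then $F$ is smooth, $F\in\mathcal H(k,\delta)$, and*

$$\operatorname{Lip}F'\le k+\frac{\delta}{2a}. \tag{2.3}$$

*Suppose that $k=\delta=1$. Partition the indices into sets $B$, and put $\xi_B=a\sum_{i\in B}g_ib_i$. Then*

$$\operatorname{Lip}(H-F)\le2+2\sqrt\Sigma,\qquad\Sigma=\sum_B\big(\mathbb E\|\xi_B\|^2+\mathbb E\|\xi_B\|\big). \tag{2.4}$$

*Proof.* By (1.4), $H$ grows at most quadratically. The Gaussian vector $\xi$ is nondegenerate, so $F$ is well defined and smooth. Averaging preserves (1.4).

Fix $x$, $v$ and a unit vector $h$, with coefficients $\alpha$ as in (2.2). Decomposing $(g_i)$ along $\alpha$ gives $\xi=\sigma\gamma h+\xi'$. Here $\gamma$ is standard normal and independent of $\xi'$, and $\sigma=a(\sum\alpha_i^2)^{-1/2}\ge a$. The function

$$\psi(s)=\mathbb E\,[H(x+sh+\xi'+v)-H(x+sh+\xi')]$$

satisfies $\|\psi(s)-\psi(s')\|\le(k|s-s'|+\delta)\|v\|$. Moreover,

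$$F(x+sh+v)-F(x+sh)=\mathbb E\,\psi(s+\sigma\gamma).$$

The derivative of the right side with respect to $s$ equals

$$\frac1{2\sigma}\,\mathbb E\big[\gamma\,(\psi(s+\sigma\gamma)-\psi(s-\sigma\gamma))\big].$$

Its norm is at most $(k+\delta/(2\sigma))\|v\|$. This proves (2.3).

Now let $k=\delta=1$. Taking $y=x-v$ in (1.4) gives

$$\|H(x+v)+H(x-v)-2H(x)\|\le\|v\|^2+\|v\|.$$

Adding the independent symmetric vectors $\xi_B$ one at a time, we obtain $\|H-F\|\le\Sigma/2$ on $\mathcal X$. Since $H-F\in\mathcal H(2,2)$, Lemma 2.1 yields (2.4). □

The last lemma supplies operators with no good splitting.

**Lemma 2.4.** *Let $1\le p\le2$, $L\ge1$ and $\Omega=128\pi L$. Suppose that $m\ge\Omega^p$ and that $f_1,\dots,f_m\in\mathcal X^*$ satisfy*

$$\|f_j\|\ge\tfrac12,\qquad\sum|f_j(x)|^p\le\|x\|^p.$$

*Let $\mathcal Y=\mathbb R^m$ with the norm $\max\{\|y\|_1,\Omega^{p-1}\|y\|_\infty\}$. Then there is $H\in\mathcal H(1,1)$ such that every splitting with $l\le L$ has*

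$$l_1\ge\tfrac1{16}\sqrt m\;\Omega^{-p/2}.$$

*Proof.* Choose $u\in\mathcal X$ and $f_0\in\mathcal X^*$ with $\|u\|=\|f_0\|=f_0(u)=1$. After changing signs, we may assume $f_j(u)\ge0$ for all $j$. Define

$$\alpha=\tfrac14\Omega^{-p},\qquad\omega=\sqrt{\Omega^p/m}\le1,\qquad\phi_j=\omega f_0+\Omega f_j,$$

$$H(x)=\big(\alpha\sin\phi_j(x)\big)_{j=1}^m.$$

Then $\Omega/4\le\|\phi_j\|\le2\Omega$ and $\phi_j(u)\ge\omega$.

We first verify that $H\in\mathcal H(1,1)$. Let $\|v\|=1$, $\|h\|=t$ and $y=(H'(x+h)-H'(x))v$. We have $\Omega^{p-1}\|y\|_\infty\le4\alpha\Omega^p=1$. Also, $\min\{2,s\}\le2^{2-p}s^{p-1}$ for $s\ge0$. Hence Hölder's inequality gives

$$\begin{aligned}\|y\|_1&\le\alpha\sum_j\big(\omega t+\min\{2,\Omega|f_j(h)|\}\big)\big(\omega+\Omega|f_j(v)|\big)\\&\le\alpha\big(m\omega^2t+2\omega\Omega\,m^{1-1/p}\,t+\Omega^p\,2^{2-p}t^{p-1}\big)\\&=\tfrac14\big(t+2\omega^{2/p-1}t+2^{2-p}t^{p-1}\big)\\&\le\tfrac14\big(3t+\max\{2,t\}\big)\le t+1.\end{aligned}$$

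Now take a splitting with $l\le L$. Then $\|G'\|\le l_1$ and $F'$ is bounded. Each coordinate $F_j$ has an $L\Omega^{1-p}$-Lipschitz derivative. Let $\mathbf M$ be a translation-invariant mean on the bounded real functions on the abelian group $\mathcal X$, and consider the linear functional

$$A_j(w)=\mathbf M(\cos\phi_j\cdot\partial_wF_j).$$

Choose $h_j$ with $\phi_j(h_j)=\pi$ and $\|h_j\|\le4\pi/\Omega$. The function $D_j=F_j(\cdot+h_j)-F_j$ is bounded. Translation by $h_j$ shows that

$$2A_j(w)=-\mathbf M(\cos\phi_j\cdot\partial_wD_j). \tag{2.5}$$

If $\phi_j(w)=0$, then $\cos\phi_j\cdot\partial_wD_j$ is a uniform limit of difference quotients of the bounded function $D_j\cos\phi_j$. Its mean is therefore zero. Consequently $A_j(u)=\phi_j(u)A_j(h_j)/\pi$, and (2.5) gives

$$|A_j(u)|\le\frac{\phi_j(u)}{2\pi}\,L\Omega^{1-p}\|h_j\|^2\le\frac\alpha4\,\phi_j(u).$$

Translation by $h_j/2$ shows that $\mathbf M(\cos^2\phi_j)=\frac12$. We conclude that

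$$l_1\ge\mathbf M\Big(\sum_j\cos\phi_j\cdot\partial_uG_j\Big)=\sum_j\Big(\frac\alpha2\phi_j(u)-A_j(u)\Big)\ge\frac{m\alpha\omega}4=\frac{\sqrt m}{16\,\Omega^{p/2}}.\qquad\square$$

The main result on splittings follows.

**Theorem 2.5.** *For every $d$-dimensional normed space $\mathcal X$, every Banach space $\mathcal Y$ and all $k,\delta,\theta>0$, each $H\in\mathcal H(k,\delta)$ has a splitting with*

$$l=\Big(1+\frac1\theta\Big)k,\qquad l_1=\Big(2+\sqrt{d\,(9\theta^2+12\theta)}\Big)\delta. \tag{2.6}$$

*Moreover, there are absolute constants $c,C>0$ such that, for all $L\ge2$,*

$$c\Big(1+\frac{\sqrt d}{L}\Big)\le\Lambda_{\mathcal X}(L)\le C\Big(1+\sqrt{\frac dL}\,\Big). \tag{2.7}$$

*In particular, $\Lambda_{\mathcal X}(2)$ has order $\sqrt d$ for every norm. Finally, for $1\le p\le2$ and $L\ge2$,*

$$c\big(1+\sqrt d\,L^{-p/2}\big)\le\Lambda_{\ell_p^d}(L)\le C\big(1+\sqrt d\,L^{-p/2}\big). \tag{2.8}$$

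*Thus $\ell_2^d$ attains the lower order in (2.7), and $\ell_1^d$ attains the upper order.*

*Proof.* Let $k=\delta=1$. Apply Lemma 2.3 with $a=\theta/2$, the vectors of Lemma 2.2(a), and the partition into singletons. Then $\Sigma\le9da^2+6da$, which gives (2.6). The choice $\theta=1/(L-1)\le2/L\le1$ gives the upper bound in (2.7).

For $\ell_p^d$, the coordinate vectors satisfy (2.2). Keep $\theta=1/(L-1)$ and $a=\theta/2$. Divide the coordinates into at most $1+d\theta^p$ sets, each of size at most $n=\lceil\theta^{-p}\rceil\le2\theta^{-p}$. For each set,

$$\mathbb E\|\xi_B\|_p^2\le n^{2/p-1}\,\mathbb E\|\xi_B\|_2^2\le a^2n^{2/p}\le1.$$

Thus $\Sigma\le2(1+d\theta^p)$, and (2.4) gives the upper bound in (2.8).

For the lower bounds, first take $H(x)=\frac12|f(x)|$ with $\|f\|=1$. Subtracting a differentiable function does not change the jump between the one-sided derivatives, so $\Lambda_{\mathcal X}(L)\ge\frac12$. Together with Lemma 2.4, this shows that

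$$\Lambda_{\mathcal X}(L)\ge\max\Big\{\tfrac12,\ \tfrac1{16}\sqrt m\,(128\pi L)^{-p/2}\Big\}$$

whenever $m$ functionals as in that lemma exist. Indeed, the first term dominates if $m<\Omega^p$. For (2.7), use Lemma 2.2(b) and $p=2$. For (2.8), use the $d$ coordinate functionals. □

The center-Lipschitz constant behaves quite differently.

**Theorem 2.6.** *Let $\dim\mathcal X=d$, $x_0\in\mathcal X$ and $k,\delta>0$. Every $H\in\mathcal H(k,\delta)$ has a splitting with*

$$l_0=k,\qquad l=28\,dk,\qquad l_1=9\delta.$$

*If $H$ is differentiable at $x_0$, one can also arrange $F'(x_0)=H'(x_0)$, with $l_1=12\delta$.*

*Proof.* Let $k=\delta=1$ and $x_0=0$. The construction for (2.6), with $\theta=1/(13d)$, gives a smooth $F_1\in\mathcal H(1,1)$ with

$$\operatorname{Lip}F_1'\le1+13d,\qquad\operatorname{Lip}(H-F_1)\le3.$$

Put $T(x)=F_1(x)-F_1(0)-F_1'(0)x$.

The norm belongs to $\mathcal H(0,2)$. Apply Lemma 2.3 to it, with the same vectors and $a=1/(6d)$, and set $r(x)=1+\mathbb E\|x+\xi\|$. Since $\mathbb E\xi=0$ and $\mathbb E\|\xi\|\le1$,

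$$\|x\|+1\le r(x)\le\|x\|+2,\qquad\|r'\|\le1,\qquad\operatorname{Lip}r'\le6d.$$

As $F_1\in\mathcal H(1,1)$, we also have $\|T'\|\le r$ and $\|T\|\le r^2/2$. Define

$$\chi(r)=(1-2/r)_+^2,\qquad F(x)=F_1(0)+F_1'(0)x+\chi(r(x))\,T(x).$$

Then $F'(0)=F_1'(0)$, and

$$\|F'(x)-F'(0)\|\le\chi r+\tfrac12\chi'r^2=(r-2)_+\le\|x\|.$$

Next,

$$\|(F_1-F)'\|\le(1-\chi)r+\tfrac12\chi'r^2\le4+2,$$

so $\operatorname{Lip}(H-F)\le9$.

The function $\chi'$ is Lipschitz, with $2\chi'r\le1$, and $\frac12|\chi''|r^2\le1$ for $r\ne2$. The product rule along segments therefore gives

$$\operatorname{Lip}F'\le(1+13d)+1+1+2\cdot6d\le28d.$$

Finally, if $H'(0)$ exists, add to $F$ the linear map $H'(0)-F_1'(0)$, whose norm is at most $3$. □

**Remark 2.7.** For $\mathcal X=\ell_1^d$, $p=1$ and $m=d$, the target space in Lemma 2.4 is $\mathcal X$ itself. Take $L$ to be a sufficiently small absolute multiple of $d$. For large $d$ we obtain a map of $\ell_1^d$ into itself for which $l_1\le9\delta$ forces $l\ge c\,dk$. So the ratio $l/l_0$ in Theorem 2.6 has the best possible order.

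For other norms, the target in Lemma 2.4 has dimension at most $d$, but its norm is generally not that of $\mathcal X$.

## 3. Special cases and applications

**1. Case $\mathcal X=\mathcal Y=\mathbb R$.** Here the necessary condition is exact: $H\in\mathcal H(k,\delta)$ if and only if $H$ has a splitting with $l=k$ and $l_1=\delta/2$. To see this, set

$$\psi(x)=\frac\delta2+\inf_y\{H'(y)+k|x-y|\},$$

where $y$ runs over the points of differentiability of $H$. By (1.4), $\psi$ is finite and $k$-Lipschitz, and $|H'-\psi|\le\delta/2$ almost everywhere. Any primitive of $\psi$ serves as $F$.

**2. Case $\mathcal X=\mathcal Y$.** Let $x_0=0$ and $0<\delta<1$. Call $H\in\mathcal H(k,\delta)$ *normalized* if it is Fréchet-differentiable at $0$, with $H'(0)=I$ and $\eta=\|H(0)\|>0$.

We now allow splittings on any ball $U(0,R)$ for which $P=F'(0)^{-1}$ exists. As in [1], the constants $l_0,l,l_1$ now refer to $PF$ and $PG$. Call the splitting *admissible* if

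$$\|PH(0)\|+l_1R+\tfrac12l_0R^2\le R, \tag{3.1}$$

and *strongly admissible* if (3.1) holds with $l$ in place of $l_0$.

Strong admissibility is the classical convergence criterion for (1.2), namely $2l\|PH(0)\|\le(1-l_1)^2$ with $l_1<1$ and the usual ball condition [13]. Admissibility, possibly on a smaller ball, is needed by any theorem that infers a solution from these constants alone. Indeed, for $\eta_0>0$ the scalar pair

$$F(x)=x-\tfrac12l_0x^2-\eta_0,\qquad G(x)=-\min\{l_1,1\}\,x$$

has no solution in $[-R,R]$ unless (3.1) holds for some radius at most $R$.

We first construct equations for which no choice of $F$, $P$ and $R$ does much better than a linear $F$. Testing coordinatewise maps against symmetric averages is a familiar device in smooth approximation; compare [3], [12].

**Example 3.1.** Let $k=1$ and $\eta>0$. Take disjoint finite sets $J$ of positive integers, called blocks, with sizes $m_J$ and weights

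$$1\le\lambda_J\le\delta\sqrt{m_J}/6.$$

We use either two blocks or infinitely many. In the latter case, the $n$-th block has $\lambda_J=n$ and $m_J=\lceil(6n/\delta)^4\rceil$.

Let $Z$ be the Hilbert space of square-summable families $z_j=(z_j^1,z_j^2)\in\mathbb R^2$, indexed by the union of the blocks. Let $W$ be the Banach space of real families, with the additional index $0$, for which

$$\|w\|=\max\Big\{\sum_j|w_j|,\ \sup_J\max_{j\in J}\lambda_J|w_j|\Big\}<\infty.$$

Denote its coordinate vectors by $e_j$, and give $\mathcal X=Z\oplus W$ the norm $\max\{\|z\|,\|w\|\}$.

Let $\beta_J(0)=0$, and let $\beta_J'(s)$ be the point of $[-2/\sqrt{m_J},\,2/\sqrt{m_J}]$ nearest to $s$. Define

$$q_0=0,\qquad q_j(z)=\beta_J(z_j^1)-\beta_J(z_j^2)\quad(j\in J),$$

$$H(z,w)=(z,\ w-q(z)-\eta e_0).$$

For $j\in J$ we have

$$|(q_j'(z)-q_j'(\tilde z))v|\le\min\{|z_j-\tilde z_j|,\ 6/\sqrt{m_J}\}\,|v_j|.$$

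With infinitely many blocks, $\lambda_J$ times this minimum is also at most $\|z-\tilde z\|^{1/2}$. In both cases, therefore, $q:Z\to W$ is continuously Fréchet-differentiable, $q'(0)=0$, and

$$\|q'(z)-q'(\tilde z)\|\le\max\{\|z-\tilde z\|,\delta\}.$$

So $H$ is a normalized member of $\mathcal H(1,\delta)$.

Suppose that $H$ has an admissible splitting. Decrease $R$ to the least radius satisfying (3.1). Then $l_0R\le1-l_1$, and the number $\nu=1-l_1-\frac12l_0R$ satisfies

$$0<\eta\|Pe_0\|\le\nu R,\qquad l_0R\le2\nu. \tag{3.2}$$

**Claim.** *If $0<\varepsilon\le\frac12$ and two blocks satisfy $\lambda_J\ge lR/(2\varepsilon^2\nu)$, then*

$$\eta\le\frac1{4(1-\varepsilon)^2}. \tag{3.3}$$

*Proof.* Put $S(x)=x-PF(x)$ and $K=-PG$. For $x=(z,w)\in U(0,R)$,

$$K'(x)=I-P+Pq'(z)-S'(x),\qquad\|K'(x)\|\le l_1,$$

where $q'(z)$ acts on the $Z$-component. Also $S'(0)=0$, $\operatorname{Lip}S'\le l$, and $\|S(x)-S(0)\|\le\frac12l_0R^2$. In particular, $\|I-P\|\le l_1<1$.

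Let $J$ be one of the two blocks, with size $m$ and weight $\lambda$, and let $J'$ be the other. Take a random unit vector $\zeta\in Z$ supported on $J$, whose components are independent and uniform on the four points $(\pm m^{-1/2},0)$, $(0,\pm m^{-1/2})$. Put $\sigma_j=1$ for the first two points and $\sigma_j=-1$ for the last two. Define

$$w_\sigma=\frac1m\sum_{j\in J}\sigma_je_j,\qquad f_\sigma(z,w)=\sum_{j\in J}\sigma_jw_j,\qquad p_J=\mathbb E\,f_\sigma(Pw_\sigma).$$

Then $\|w_\sigma\|=\|f_\sigma\|=f_\sigma(w_\sigma)=1$, so $p_J\ge1-l_1>0$. Moreover, $q'(\rho\zeta)\zeta=\rho w_\sigma$ for $0\le\rho\le2$.

Fix a pair $(w,f)$ of one of two kinds: either $e_0$ with its coordinate functional, or $(w_\tau,f_\tau)$ for a sign vector $\tau$ on $J'$. Then $\|w\pm\zeta\|=1$ and $\|f\pm f_\sigma\|\le1$. Let $r=\min\{R,2\}$ and $x=\rho\zeta+tw$, with $0<\rho<r$ and $|t|<R$. Averaging the two inequalities $(f\pm f_\sigma)(K'(x)(w\pm\zeta))\le l_1$ gives

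$$l_1\ge1-f(Pw)-f(S'(x)w)+f_\sigma((I-P)\zeta)+\rho f_\sigma(Pw_\sigma)-f_\sigma(S'(x)\zeta). \tag{3.4}$$

We average (3.4) over $\zeta$, over $t\in(-R,R)$, and over $\rho\in((1-2\varepsilon)r,r)$, and consider its last four terms in turn.

(i) The term $f(S'(x)w)$ is the $t$-derivative of $f(S(x))$. Its average is at most $l_0R^2/(2R)=\frac12l_0R$.

(ii) The term $f_\sigma((I-P)\zeta)$ has average zero, since $\zeta\mapsto-\zeta$ preserves $\sigma$.

(iii) The term $\rho f_\sigma(Pw_\sigma)$ has average $(1-\varepsilon)rp_J$.

(iv) For fixed $t$, the expectation of $f_\sigma(S'(x)\zeta)$ is $\Phi'(\rho)$, where

$$\Phi(\rho)=\sum_{j\in J}\mathbb E\,[\sigma_jS_j(\rho\zeta+tw)]$$

and $S_j$ is the $j$-th $W$-coordinate of $S$. Condition on all components of $\zeta$ except the $j$-th. The $j$-th summand becomes one quarter of the difference of two central second differences of $S_j$, each with step $\rho/\sqrt m$. Since $\operatorname{Lip}S_j'\le l/\lambda$, we get $|\Phi(\rho)|\le l\rho^2/(2\lambda)$. So the average of $\Phi'$ is at most $lr/(2\varepsilon\lambda)\le\varepsilon\nu$.

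Thus (3.4) yields

$$f(Pw)\ge(1-\varepsilon)(\nu+rp_J). \tag{3.5}$$

Average (3.5) over $\tau$, and then exchange the two blocks. For $p=\min\{p_J,p_{J'}\}>0$, this gives $p\ge(1-\varepsilon)(\nu+rp)$. Hence $s=(1-\varepsilon)r<1$, which forces $r=R$, and

$$p\ge\frac{(1-\varepsilon)\nu}{1-s}.$$

Taking $w=e_0$ in (3.5) gives the same lower bound for $\|Pe_0\|$. By (3.2),

$$\eta\le\frac{s(1-s)}{(1-\varepsilon)^2}\le\frac1{4(1-\varepsilon)^2}.\qquad\square$$

Let $h(d,\delta)$ be the supremum of the numbers $h$ such that every normalized $H\in\mathcal H(k,\delta)$ with $k\eta\le h$, on every $d$-dimensional normed space, has a strongly admissible splitting. This is the Kantorovich constant that the classical criterion delivers when the splitting is chosen optimally.

**Theorem 3.2.** *Let $0<\delta<1$.*

(a) *With $\kappa=\delta\sqrt d$,*

$$\max\Big\{\frac{(1-\delta)^2}4,\ \frac12-15\sqrt\kappa\Big\}\le h(d,\delta)\le\min\Big\{\frac12,\ \frac14+\frac7{\sqrt\kappa}\Big\}. \tag{3.6}$$

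*Hence, as $\delta\to0$, we have $h(d,\delta)\to\frac12$ if $\kappa\to0$, and $h(d,\delta)\to\frac14$ if $\kappa\to\infty$.*

(b) *In any Banach space, every normalized $H\in\mathcal H(k,\delta)$ with $k\eta\le(1-\delta)^2/4$ has a strongly admissible splitting. Whenever $k\eta>\frac14$, there is a normalized, continuously differentiable $H\in\mathcal H(k,\delta)$, on some Banach space, with no admissible splitting.*

*Proof.* Replacing $H$ by $kH(x/k)$, we may take $k=1$.

Choose $F(x)=x$ and $R=(1-\delta)/2$. By (1.4) with $y=0$, we may use $l=0$ and $l_1=R+\delta$. This splitting is strongly admissible if $\eta\le(1-\delta)^2/4$. On the other hand, in Example 3.1 with infinitely many blocks, the Claim applies for every $\varepsilon$. An admissible splitting then forces $\eta\le\frac14$. This proves (b) and the first lower bound in (3.6).

Next let $0<\eta\le\frac12-15\sqrt\kappa$. Apply (2.6) with $\theta=\kappa^{-1/2}\ge1$. We get

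$$\operatorname{Lip}F'\le1+\sqrt\kappa,\qquad\operatorname{Lip}G\le7\sqrt\kappa<\tfrac14.$$

Thus $\|F'(0)-I\|\le7\sqrt\kappa$, and the Banach lemma gives $\|P\|\le(1-7\sqrt\kappa)^{-1}$. Strong admissibility on a suitable ball therefore follows from

$$2(1+\sqrt\kappa)\,\eta\le(1-14\sqrt\kappa)^2,$$

which our assumption implies.

If $\eta>\frac12$, choose $\|f\|=\|u\|=f(u)=1$. The operator $H(x)=x-(\eta+\frac12f(x)^2)u$ has no zero. An admissible splitting would make $x\mapsto x-PH(x)$ map $\overline U(0,R)$ into itself, contradicting Brouwer's theorem. Hence $h(d,\delta)\le\frac12$.

For the last bound we may assume $\kappa\ge72$, since otherwise it exceeds $\frac12$. In Example 3.1, take two blocks of size $m=\lfloor(d-1)/6\rfloor\ge d/9$ and weight $\kappa/18$. The dimension is $6m+1$, and we raise it to $d$ by adding to $Z$ coordinates on which $q$ does not depend. For a strongly admissible splitting we may take $l_0=l$, so (3.2) gives $lR\le2\nu$. The Claim then applies with $\varepsilon=\sqrt{18/\kappa}\le\frac12$, and

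$$\eta\le\frac1{4(1-\varepsilon)^2}\le\frac14+\frac32\varepsilon\le\frac14+\frac7{\sqrt\kappa}.\qquad\square$$

Theorem 3.2 limits the hypotheses, not the iteration. Combining Theorem 2.6 with the standard majorant argument [4], [13] shows that method (1.2) keeps the constant $\frac12-O(\delta)$ in every finite dimension.

**Theorem 3.3.** *Let $\dim\mathcal X<\infty$, and let $H\in\mathcal H(k,\delta)$ be normalized, with*

$$13\delta<1,\qquad2k\eta\le(1-13\delta)^2.$$

*Let $s^\star$ be the smaller zero of $\varphi(s)=\frac k2s^2-(1-13\delta)s+\eta$, and set*

$$s_0=0,\qquad s_{n+1}=s_n+\frac{\varphi(s_n)}{1-ks_n}.$$

*Then the splitting of Theorem 2.6 with $F'(0)=I$ is admissible on $U(0,s^\star)$. For this splitting, method (1.2) is well defined and converges to a zero $x^\star$ of $H$, with $\|x_n-x^\star\|\le s^\star-s_n$.*

*Proof.* Admissibility follows from $l_0=k$ and $l_1=12\delta$. In (2.1), take $v=(y-x)/n$ and let $n\to\infty$. Since $\operatorname{Lip}G\le12\delta$, we obtain

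$$\|H(y)-H(x)-F'(x)(y-x)\|\le\tfrac k2\|y-x\|^2+13\delta\|y-x\|. \tag{3.7}$$

We have $ks^\star<1$, and $0\le\varphi(s)\le(1-ks)(s^\star-s)$ on $[0,s^\star]$. Hence $s_n$ increases to $s^\star$.

Suppose that $\|x_n\|\le s_n$ and $\|H(x_n)\|\le\varphi(s_n)$, as is true for $n=0$. The center-Lipschitz condition gives $\|F'(x_n)^{-1}\|\le(1-ks_n)^{-1}$, so $\|x_{n+1}-x_n\|\le s_{n+1}-s_n$. By (3.7),

$$\|H(x_{n+1})\|\le\tfrac k2(s_{n+1}-s_n)^2+13\delta(s_{n+1}-s_n)=\varphi(s_{n+1}).$$

By induction these estimates hold for all $n$. Thus $\{x_n\}$ is a Cauchy sequence, and its limit has the stated properties. □

**Remark 3.4.** The numbers $1/k-s_n$ form the decreasing majorizing sequence of [1] with $l_0=l=k$ and $l_1=13\delta$. The actual Lipschitz constant of $F'$, which can be of order $dk$, does not enter.

**Remark 3.5.** The constants $\eta=.17$, $l_0=2.51$, $l_1=.1$ in the second case of [1, Example 3.1] are not admissible, since $2l_0\eta=.8534>.81=(1-l_1)^2$. They cannot by themselves guarantee a solution. In that example, however, $F'(x_0)=3$, so one may take $l_1=.1/3$, and the splitting is then admissible. No result of [1] is used in our proofs.
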